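\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\MM}{\mathbb M}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Estimating a trend in tail relative risk:\\
exact minimax bounds and sharp adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the relative risk model of de Haan, Klein Tank and Neves, the probability of
exceeding a high level changes with time $s$ by a factor $e^{cs}$. Several
asymptotically normal estimators of $c$ are known, each depending on a number of
upper order statistics that the user must supply. We determine the best possible
accuracy for $c$, including the constant. When a bound on the speed of
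convergence of the relative risk is given, a new rank estimator is exactly
asymptotically minimax for the probabilities of over- and underestimation. The
likelihood estimator in general is not. When no bound is given, we find the exact
price of adaptation and a fully data-driven estimator that attains it. No domain
of attraction condition is needed, and the observation times are essentially
arbitrary.
\end{abstract}

\section{Introduction}\label{SecIntro}

Whether heavy rainfall is becoming more frequent has to be judged from the
largest observations, and the answer can depend on how many of them are used.
Too few give a noisy estimate. Too many give an estimate that reflects the body
of the distribution. This paper is about the best way to settle that conflict.

Let $F_s$ be the distribution function at time $s$, and let $x^*$ be the right
endpoint of $F_0$. De Haan, Klein Tank and Neves (2015), henceforth HKN, proposed
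the model
\begin{equation}\label{Trend}
 \lim_{x\uparrow x^*}\frac{1-F_s(x)}{1-F_0(x)}=e^{cs}.
\end{equation}
They take $n$ observations at each of $m+1$ fixed times and assume that $F_0$ is
in a max-domain of attraction. Their main theorem concerns three estimators of
$c$, based on about $k_n$ large observations per time point. These are
consistent. Under second order conditions (Conditions A and B of HKN, recalled in
Appendix~\ref{AppRel}) they are asymptotically normal at rate $\sqrt{k_n}$. The
theorem leaves open how well $c$ can be estimated, which estimator is best, and
how to choose $k_n$.

We consider independent observations $X_1,\dots,X_N$, with distribution functions
$F_1,\dots,F_N$, taken at times $s_1,\dots,s_N$. Time is scaled so that
$\min s_i=0$ and $\max s_i=1$. Times and distributions may depend on $N$. Of the
times we ask only that their empirical variance be at least some fixed
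$\sigma_0^2>0$. This covers the design of HKN, with $N=(m+1)n$, and also a single
observation at each of $N$ equally spaced times.

Let $s_{[r]}$ be the time of the $r$-th largest of all $N$ observations, ties
being broken at random. Let $\pi_\theta$ be the probability on $\{1,\dots,N\}$
with $\pi_\theta\{i\}$ proportional to $e^{\theta s_i}$, and write
$\pi_\theta f=\sum_i\pi_\theta\{i\}f(s_i)$. We describe three estimators. The
first is known and the other two build on it.

\begin{description}
\item[(i)] Under \eqref{Trend} the first $k$ of the $s_{[r]}$ resemble a sample
from $\pi_c$. The likelihood estimator $\hat c_k$ is therefore the solution of
\[
 \sum_{r=1}^k\bigl(s_{[r]}-\pi_\theta s\bigr)=0 .
\]
Up to the choice of design, this is the estimator studied by Mefleh et al.\
(2020) and by Chen and Zhou (2026).

\item[(ii)] The model becomes less reliable as the rank $r$ grows. An observation
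from the middle of the period says little about $c$, yet it is as exposed to
model error as any other. So we ignore a central window of time whose width grows
with the rank. For $0\le d\le1$ put
\begin{equation}\label{Phi}
 \phi_{\theta,d}(s)=(s-a-d)_+-(a-s)_+,
\end{equation}
where $a=a(\theta,d)$ is the unique point of $[0,1-d]$ for which
$\pi_\theta\phi_{\theta,d}=0$. For $0<\tau\le\infty$ put
\begin{equation}\label{Score}
 S_{k,\tau}(\theta)=\sum_{r=1}^k\phi_{\theta,d_r}(s_{[r]}),\qquad
 v_{k,\tau}(\theta)=\sum_{r=1}^k\pi_\theta\phi_{\theta,d_r}^2,\qquad
 d_r=\Bigl(\frac{r-1}{k}\Bigr)^{\tau},
\end{equation}
with $t^\infty=0$ for $0\le t<1$. The function $S_{k,\tau}$ is continuous and
strictly decreasing. Its zero is the estimator $\hat c_{k,\tau}$ (take $0$ if
there is no zero). Note that $\hat c_{k,\infty}=\hat c_k$.

\item[(iii)] Finally we let the data do the tuning. Put
\[
 \lambda=\sqrt{2\log\log N},\qquad k_j=\lceil e^{j/\lambda}\rceil,\qquad
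 \mathcal T=\{l/\lambda:\ l=1,\dots,\lfloor\lambda^2\rfloor\}\cup\{\infty\}.
\]
Let $j_0,\dots,j_1$ be the integers $j$ with $\log N\le k_j\le N/\log N$, and
call these $k_j$ grid points. Define
\[
 \Theta_j=\Bigl\{\theta:\ |S_{k_l,\tau}(\theta)|\le(\lambda+\lambda^{3/4})
 \sqrt{v_{k_l,\tau}(\theta)}\ \text{ for all } j_0\le l\le j,\
 \tau\in\mathcal T\Bigr\}.
\]
Let $\hat\jmath$ be the largest $j\in\{j_0,\dots,j_1\}$ with
$\Theta_j\ne\emptyset$ (take $j_0$ if there is none). With
$q=\lceil\frac12\lambda\log\lambda\rceil$, set
\begin{equation}\label{Adapt}
 \hat c^{\,*}=\operatorname{median}\bigl\{\hat c_k:\
 k=k_{\hat\jmath},\ k_{\hat\jmath-q},\ k_{\hat\jmath-2q}\bigr\}.
\end{equation}
The three values of $k$ are far apart. At most one of them can fall in the
critical range where the bias of $\hat c_k$ would spoil the constant, and the
median protects against that one.
\end{description}

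Model \eqref{Trend} has been developed by Einmahl et al.\ (2016, 2022), Mefleh et
al.\ (2020), B\"ucher and Jennessen (2024) and Chen and Zhou (2026). Their limit
theorems for the trend use a deterministic $k$ that makes the bias negligible.
The closest optimality results concern a different parameter, the extreme value
index of an i.i.d.\ sample. For that parameter Drees (2001) obtained minimax risk
bounds under zero-one loss. Carpentier and Kim (2015) and Boucheron and Thomas
(2015) showed, up to constants, that adaptation costs a power of $\log\log N$. To
our knowledge the following results are new.
\begin{itemize}
\item If the error in \eqref{Trend} is bounded by a given regularly varying
function, then $\hat c_{k,\tau}$ attains the exact asymptotic minimax risk among
all estimators (Theorem~\ref{ThmMinimax}).
\item Suppose that the error at exceedance probability $p$ is at most $Lp^\tau$,
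with $L$ and $\tau$ unknown. Then $\hat c^{\,*}$ has accuracy an explicit
constant times $(\log\log N/N)^{\tau/(2\tau+1)}$. No estimator achieves a smaller
constant, except on a set of $\tau$ whose measure tends to zero
(Theorem~\ref{ThmAdapt}).
\item The likelihood estimator, even with the best $k$, can need many times more
observations than $\hat c_{k,\tau}$ for the same worst-case accuracy.
\end{itemize}

Section~\ref{SecResults} states the results and Section~\ref{SecComp} makes the
comparison with the likelihood estimator. Section~\ref{SecProofs} contains the
proofs. Appendix~\ref{AppRel} connects our conditions with those of HKN.
Appendix~\ref{AppLit} discusses related work and the origin of the ideas used,
and Appendix~\ref{AppAux} records a maximal inequality.

\section{Results}\label{SecResults}

Limits are taken as $N\to\infty$, and $|c|\le M$ for a fixed $M$ that the
estimators do not use. A sequence $k$ is \emph{intermediate} if $k\to\infty$ and
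$k/N\to0$.

We measure a level by the expected number of observations above it. Let
$H=N^{-1}\sum_iF_i$, let $\xi_i$ be the independent uniform variables that break
ties, and put
\[
 T_i=N\bigl\{1-H(X_i)+\xi_i\bigl(H(X_i)-H(X_i-)\bigr)\bigr\},\qquad
 G_i(t)=P\{T_i\le t\}.
\]
This is the randomized probability integral transform for $H$, so
\begin{equation}\label{SumG}
 \sum_{i=1}^NG_i(t)=t,\qquad 0\le t\le N.
\end{equation}
The $r$-th largest observation corresponds to the $r$-th smallest $T_i$, written
$T_{(r)}$. For continuous $F_i$ we simply have $G_i(Np)=1-F_i(x)$, where
$1-H(x)=p$. The error in \eqref{Trend} at exceedance probability $p$ is
\[
 \Delta(p)=\max_{i,j}\Bigl\{\log\frac{G_i(Np)}{G_j(Np)}-c(s_i-s_j)\Bigr\},
\]
with $\Delta(p)=\infty$ if some $G_j(Np)$ vanishes.

\medskip\noindent{\sc Condition I}\quad For every sequence $p_N\downarrow0$ we
have $\sup_{0<p\le p_N}\Delta(p)\to0$.

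\medskip
Fix $0<p_0\le e^{-M}/2$. An \emph{envelope} of index $\tau\in(0,\infty)$ is a
positive, continuous, non-decreasing function $A$ on $(0,p_0]$ such that
$A(px)/A(p)\to x^\tau$ as $p\downarrow0$, for all $x>0$.

\medskip\noindent{\sc Condition II}\quad $\Delta(p)\le A(p)$ for $0<p\le p_0$.

\medskip
Let $\FF_N(A)$ be the set of laws $P$ of the sample that satisfy Condition II
with some $c=c(P)\in[-M,M]$. Condition II is a version of the second order
condition of Einmahl et al.\ (2016), with the constant made explicit. It requires
no densities and places no restriction on the shape of the common tail.

The constants in our results are built from
$V_\theta(d)=\pi_\theta\phi_{\theta,d}^2$ and
$y_\theta(d)=\pi_\theta(\phi_{\theta,d})_+$, through
\[
 I(\theta,\tau)=\int_0^1V_\theta(t^\tau)\,dt,\qquad
 J(\theta,\tau)=\int_0^1t^\tau y_\theta(t^\tau)\,dt .
\]
These depend on the design, hence on $N$. They lie in $[0,1]$, and $I(c,\tau)$
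stays away from zero (Lemma~\ref{LemScores}).

\begin{thm}\label{ThmNormal}
Let $0<\tau\le\infty$, let $k$ be intermediate, and assume Condition I.
\begin{enumerate}
\item Both $\hat c_{k,\tau}-c$ and $\hat c^{\,*}-c$ tend to zero in probability.
\item If moreover
\begin{equation}\label{NoBias}
 \sup_{0<t\le2k}t\,\Delta(t/N)=o(\sqrt k),
\end{equation}
then
\[
 \sqrt k\;\frac{I(c,\tau)+J(c,\tau)}{\sqrt{I(c,\tau)}}\,
 \bigl(\hat c_{k,\tau}-c\bigr)\ \xrightarrow{d}\ \mathcal N(0,1).
\]
\end{enumerate}
\end{thm}

For $\tau=\infty$ this limit law is essentially known (Mefleh et al., 2020; Chen
and Zhou, 2026, Corollary~1). The next two theorems are the main results. We
write $\Phi$ for the standard normal distribution function, and put
\[
 \mathcal R(\tilde c,\delta,P)=
 \max\bigl(P\{\tilde c>c+\delta\},\ P\{\tilde c<c-\delta\}\bigr),
 \qquad c=c(P).
\]

\begin{thm}\label{ThmMinimax}
Let $A$ be an envelope of index $\tau$. Let $k$ be an intermediate sequence for
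which $\sqrt k\,A(k/N)$ has a positive finite limit. Put
\[
 \delta=(1+\tau)A(k/N),\qquad z(c)=\delta\sqrt{kI(c,\tau)}.
\]
\begin{enumerate}
\item Uniformly in $P\in\FF_N(A)$,
\[
 \mathcal R(\hat c_{k,\tau},\delta,P)\le\Phi\bigl(-z(c)\bigr)+o(1).
\]
\item For every $c_0\in(-M,M)$ and every sequence of estimators $\tilde c$,
\[
 \sup_{P\in\FF_N(A):\ |c-c_0|\le2\delta}\mathcal R(\tilde c,\delta,P)
 \ge\Phi\bigl(-z(c_0)\bigr)+o(1).
\]
\end{enumerate}
\end{thm}

The two bounds match, because $z(c)-z(c_0)\to0$ when $c\to c_0$. They give the
best possible error probabilities for an equal-tailed confidence interval of
length $2\delta$.

For an unknown envelope the relevant accuracy is found by replacing $z(c)$ with
$\lambda$. Define $\kappa$ and $\delta^*=\delta^*(c,A)$ by
\begin{equation}\label{Kappa}
 \delta^*=(1+\tau)A(\kappa/N)=\frac{\lambda}{\sqrt{\kappa I(c,\tau)}} .
\end{equation}
For $A_{L,\tau}(p)=Lp^\tau$ this gives
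\begin{equation}\label{Explicit}
 \delta^*(c,A_{L,\tau})=\{(1+\tau)L\}^{\frac1{2\tau+1}}
 \Bigl(\frac{2\log\log N}{N\,I(c,\tau)}\Bigr)^{\frac{\tau}{2\tau+1}}.
\end{equation}

\begin{thm}\label{ThmAdapt}
Let $0<\eps<1$.
\begin{enumerate}
\item For every envelope $A$,
\[
 \sup_{P\in\FF_N(A)}
 P\bigl\{|\hat c^{\,*}-c|>(1+\eps)\,\delta^*(c,A)\bigr\}\to0 .
\]
For $A=A_{L,\tau}$ this holds uniformly for $(L,\tau)$ in compact subsets of
$(0,\infty)^2$.
\item Let $c_0\in(-M,M)$, $L>0$ and $0<\tau_1<\tau_2<\infty$, and write
$\delta_\tau=\delta^*(c_0,A_{L,\tau})$. For every sequence of estimators
$\tilde c$ there are sets $D_N$, of Lebesgue measure tending to zero, such that
\[
 \inf_{\tau\in[\tau_1,\tau_2]\setminus D_N}\ \
 \sup_{P\in\FF_N(A_{L,\tau}):\ |c-c_0|\le\delta_\tau}
 P\bigl\{|\tilde c-c|>(1-\eps)\,\delta_\tau\bigr\}\to1 .
\]
\end{enumerate}
\end{thm}

\begin{rem}\label{RemLower}
The sets $D_N$ cannot be omitted, since by Theorem~\ref{ThmMinimax} one can do
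better at any single $\tau$ named in advance. Both lower bounds remain true if
the pooled distribution $H$ is a known continuous distribution function, of any
form. The laws used to prove them have exactly proportional tails near $x^*$.
Hence a domain of attraction assumption, or knowledge of the extreme value index,
would not help.
\end{rem}

In the setting of HKN we obtain the following.

\begin{cor}\label{CorHKN}
Take the design of HKN. If \eqref{Trend} holds and $F_0$ has no atom at $x^*$,
then Condition I holds. Suppose further that Condition A or B of HKN holds, with
second order function $\alpha$. Let $k_n\to\infty$ and $k_n/n\to0$, with
$\sqrt{k_n}\,\alpha(n/k_n)$ bounded. Then \eqref{NoBias} holds for some
intermediate $k$ with $k/k_n\to\infty$. For this $k$ the estimator
$\hat c_{k,\tau}$ is asymptotically normal without bias, and
$\sqrt{k_n}\,(\hat c_{k,\tau}-c)\to0$ in probability.
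\end{cor}

\section{Comparison with the likelihood estimator}\label{SecComp}

Take $A=A_{L,\tau}$, and let $\delta$ and $z=z(c)$ be as in
Theorem~\ref{ThmMinimax}. Write $V=V_c(0)$ and $y=y_c(0)$. Let $k'$ be any
sequence of exact order $N^{2\tau/(2\tau+1)}$. Lemma~\ref{LemExp} below, applied
to $S_{k',\infty}$, bounds the risk of $\hat c_{k'}$ by
\begin{equation}\label{RiskML}
 \Phi\Bigl(-\sqrt{k'V}\,\bigl\{\delta-A(k'/N)\,y/V\bigr\}\Bigr)+o(1).
\end{equation}
This bound is sharp. To see it, fix a small $\eta>0$ and take, for $t\le p_0N$,
\[
 G_i(t)=t\,\pi_c\{i\}\Bigl[1+(1-\eta)A\Bigl(\frac{\min(t,2k')}{N}\Bigr)
 \bigl(\one\{s_i>\pi_cs\}-\pi_c\{j:s_j>\pi_cs\}\bigr)\Bigr].
\]
Condition II holds for large $N$. At $t=T_{(k')}$ the middle term of
\eqref{Decomp} equals $(1-\eta)A(k'/N)\{y+o_P(1)\}$, which gives \eqref{RiskML}
with $(1-\eta)A$ in place of $A$.

The best $k'$ in \eqref{RiskML} solves $A(k'/N)\,y/V=\delta/(2\tau+1)$. The
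resulting risk is $\Phi(-z\sqrt{\mathrm{eff}})+o(1)$, where
\[
 \mathrm{eff}=\frac{V}{I(c,\tau)}\Bigl(\frac{2\tau}{2\tau+1}\Bigr)^2
 \Bigl(\frac{(1+\tau)V}{(2\tau+1)\,y}\Bigr)^{1/\tau}.
\]
For given $\delta$ the quantity $z^2$ is proportional to $N$, so $\mathrm{eff}$
is a ratio of sample sizes. For equally spaced times and $c=0$ we have in the
limit $V_0(d)=(1-d)^3/12$ and $y=1/8$. This gives
\begin{center}
\begin{tabular}{c|ccccc}
$\tau$&$2$&$1$&$0.5$&$0.25$&$0.1$\\\hline
$\mathrm{eff}$&$0.885$&$0.790$&$0.625$&$0.370$&$0.058$
\end{tabular}
\end{center}
Small values of $\tau$ occur naturally. A trend in the scale of a generalized
Pareto distribution with index $\gamma>0$ has $\Delta(p)$ of order $p^\gamma$,
and HKN report $\gamma\approx0.1$ as typical for rainfall.

These comparisons are asymptotic and concern the worst case. We make no claim
about finite samples, in particular for $\hat c^{\,*}$, since $\lambda$ grows
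very slowly.

\section{Proofs}\label{SecProofs}

Uniform statements are proved by taking an arbitrary sequence of laws in the
class concerned. For Theorem~\ref{ThmAdapt} we also let $A=A_{L,\tau}$ vary with
$N$, with $(L,\tau)$ in a compact set. In either case, if $k/N\to0$ then
\begin{equation}\label{Unif}
 \sup_{0<x\le3}\Bigl|\frac{A(kx/N)}{A(k/N)}-x^\tau\Bigr|\to0,
\end{equation}
because $A$ is monotone and the limit is continuous. Also
$\log\kappa/\log N-2\tau/(2\tau+1)\to0$. The letter $C$ denotes constants that do
not depend on $N$. In Lemma~\ref{LemExp} all constants depend on $M$ only.

We need three lemmas. The first concerns the scores \eqref{Phi}, as functions on
$[0,1]$.

\begin{lem}\label{LemScores}
Let $0\le d\le d'\le1$ and $f=\phi_{\theta,d}-\phi_{\theta,d'}$.
\begin{itemize}
\item[(a)] $\phi_{\theta,d}(s)$ is continuous and non-increasing in $\theta$.
\item[(b)] $|\phi_{\theta,d'}|\le|\phi_{\theta,d}|\le1$, $\ |f|\le d'-d$,
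$\ \pi_\theta f=0$ and $\pi_\theta f_+=y_\theta(d)-y_\theta(d')$.
\item[(c)] $\pi_\theta[s\,\phi_{\theta,d}]=V_\theta(d)+d\,y_\theta(d)$.
\item[(d)] $V_{\theta'}(d)\le e^{|\theta-\theta'|}V_\theta(d)$ and
$y_{\theta'}(d)\le e^{|\theta-\theta'|}y_\theta(d)$.
\item[(e)] If $|\theta|\le M+1$ then $I(\theta,\tau)\ge d_*^{\,2+1/\tau}$, where
$d_*=\frac12\sigma_0e^{-(M+1)/2}$.
\end{itemize}
\end{lem}

\begin{proof}
The window $[a,b]$, $b=a+d$, is determined by
$\pi_\theta(a-s)_+=\pi_\theta(s-b)_+$. On $[0,1]$ the left side increases
strictly from zero in $a$, and the right side decreases strictly to zero in $b$.
So the window exists, is unique and is continuous in $\theta$, and the windows
are nested as $d$ grows. Nesting gives (b). The $\pi_\theta$-mean of a
non-decreasing function is non-decreasing in $\theta$. Hence $a$ is
non-decreasing in $\theta$, which gives (a).

The function $s-\phi_{\theta,d}(s)$ equals $b$ where $\phi_{\theta,d}>0$, and $a$
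where $\phi_{\theta,d}<0$. This gives (c). For (d) use
$\pi_{\theta'}\le e^{|\theta-\theta'|}\pi_\theta$ and
\[
 V_\theta(d)=\min_a\pi_\theta\operatorname{dist}(s,[a,a+d])^2,\qquad
 y_\theta(d)=\min_a\max\{\pi_\theta(a-s)_+,\ \pi_\theta(s-a-d)_+\}.
\]
Finally, (d) gives $V_\theta(0)\ge4d_*^2$, and (b) gives
$\sqrt{V_\theta(d)}\ge\sqrt{V_\theta(0)}-d$. So $V_\theta(d)\ge d_*^2$ for
$d\le d_*$, and (e) follows.
\end{proof}

The first term of $S_{k,\tau}$ is $s_{[1]}-\pi_\theta s$, so by (a) $S_{k,\tau}$
is strictly decreasing. By (b), $V_\theta$ and $y_\theta$ are non-increasing and
Lipschitz. Together with (d), this shows that $I$ and $J$ are continuous in
$(\theta,\tau)$, uniformly in the design. It also shows that
\begin{equation}\label{vI}
 kI(\theta,\tau)\le v_{k,\tau}(\theta)\le kI(\theta,\tau)+1 .
\end{equation}
For a function $f$ of time put
$\MM_f(t)=\sum_if(s_i)\bigl(\one\{T_i\le t\}-G_i(t)\bigr)$.

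\begin{lem}\label{LemExp}
Let $0<\tau\le\infty$, $2k\le N$ and $\theta=c+h$ with $|h|\le1$. Suppose that
$\bar\Delta:=\sup_{0<p\le2k/N}\Delta(p)\le1$, and put $d_{k+1}=1$. Then
\[
 S_{k,\tau}(\theta)=W-hk\{I(\theta,\tau)+J(\theta,\tau)\}+B+R .
\]
Here $W$ is a sum of independent centred variables bounded by $2$, and
\[
 \operatorname{Var}W=v_{k,\tau}(\theta)\{1+O(\bar\Delta+|h|+k/N)\}.
\]
With probability at least $1-Ck^{-1/6}$ we have
$\max_{r\le k}|T_{(r)}-r|\le k^{2/3}$, $\ |R|\le C(k^{5/12}+kh^2)$, and
\begin{equation}\label{Bias}
 |B|\le(1+C\bar\Delta)\sum_{r=1}^kT_{(r)}\,\Delta(T_{(r)}/N)\,
 \{y_\theta(d_r)-y_\theta(d_{r+1})\}.
\end{equation}
\end{lem}

\begin{proof}
Write $\phi_r=\phi_{\theta,d_r}$ and $f_r=\phi_r-\phi_{r+1}$. Then $\phi_{k+1}=0$
and $\sum_r\|f_r\|_\infty\le1$. By \eqref{SumG}, $\mu_t\{i\}=G_i(t)/t$ defines a
probability. Summation by parts gives
\begin{equation}\label{Abel}
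 S_{k,\tau}(\theta)=\sum_{r=1}^k\sum_{i=1}^Nf_r(s_i)\one\{T_i\le T_{(r)}\}
 =\sum_{r=1}^k\MM_{f_r}(T_{(r)})+\sum_{r=1}^kT_{(r)}\,\mu_{T_{(r)}}f_r .
\end{equation}
By Lemma~\ref{LemMax}, $\sup_{t\le2k}|\MM_1(t)|\le k^{2/3}$ with probability at
least $1-Ck^{-1/3}$. On this event $T_{(k)}\le2k$, and
$|T_{(r)}-r|=|\MM_1(T_{(r)})|\le k^{2/3}$ for $r\le k$.

For $t\le2k$ let $g=d\mu_t/d\pi_c$, $\ell=d\pi_c/d\pi_\theta$ and
$\Delta=\Delta(t/N)$. Then
\begin{equation}\label{gl}
 \min g\le1\le\max g\le e^\Delta\min g,\qquad
 \ell=1-h(s-\pi_\theta s)+O(h^2).
\end{equation}

\emph{The first sum on the right of \eqref{Abel}.} Put $W=\sum_r\MM_{f_r}(r)$. On
the event above, the sum differs from $W$ by at most
\[
 \sum_{r=1}^k\ \sup_{t\ge0:\ |t-r|\le k^{2/3}}|\MM_{f_r}(t)-\MM_{f_r}(r)| .
\]
By Lemma~\ref{LemMax} this has $L^2$ norm at most $Ck^{1/3}$. So it exceeds
$k^{5/12}$ with probability at most $Ck^{-1/6}$.

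Next, $W=\sum_i(Y_i-EY_i)$ with
$Y_i=\phi_{\lceil T_i\rceil}(s_i)\one\{T_i\le k\}$, and
\[
 \sum_iEY_i^2=\sum_{r=1}^kr\,\mu_r(\phi_r^2-\phi_{r+1}^2).
\]
The functions $\phi_r^2-\phi_{r+1}^2$ are non-negative, and replacing $\mu_r$ by
$\pi_\theta$ turns the right side into $v_{k,\tau}(\theta)$. By \eqref{gl} the
relative error is $O(\bar\Delta+|h|)$. Also
$(EY_i)^2\le G_i(k)EY_i^2\le C(k/N)EY_i^2$. This proves the variance formula.

\emph{The second sum.} Since $\pi_\theta f_r=0$,
\begin{equation}\label{Decomp}
 \mu_tf_r=\pi_\theta[(\ell-1)f_r]+\pi_\theta[(g-1)f_r]
 +\pi_\theta[(g-1)(\ell-1)f_r].
\end{equation}
The middle term is at most $(\max g-\min g)\,\pi_\theta(f_r)_+$ in absolute
value, and $\max g-\min g\le e^\Delta-1$. Using \eqref{gl},
Lemma~\ref{LemScores}(b) and $2|h|\Delta\le h^2+\Delta^2$, we get
\[
 \bigl|\mu_tf_r+h\,\pi_\theta[sf_r]\bigr|
 \le(\Delta+C\Delta^2+Ch^2)\{y_\theta(d_r)-y_\theta(d_{r+1})\}.
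\]
Take $t=T_{(r)}$, multiply by $T_{(r)}$ and sum. The terms in $\Delta$ make up
$B$, and those in $h^2$ contribute at most $Ckh^2$. By Lemma~\ref{LemScores}(c),
\[
 \sum_rT_{(r)}\pi_\theta[sf_r]=\sum_r\pi_\theta[s\phi_r]+O(k^{2/3})
 =k\{I(\theta,\tau)+J(\theta,\tau)\}+O(k^{2/3}).
\]
The last step compares a Riemann sum with the integral of a function of total
variation at most $3$. Since $2|h|k^{2/3}\le kh^2+k^{1/3}$, the bound on $R$
follows.
\end{proof}

\begin{lem}\label{LemML}
Assume Condition I, and let $l\le u$ be intermediate sequences. Then
\[
 \max_{l\le k\le u}|\hat c_k-c|\le C\sup_{0<p\le2u/N}\Delta(p)+O_P(l^{-1/2}).
\]
\end{lem}

\begin{proof}
Applying Lemma~\ref{LemMax} on $[0,\min(2^jl,N)]$, $j\ge0$, and summing a
geometric series gives $\sup_{l/2\le t\le N}|\MM_f(t)|/t=O_P(l^{-1/2})$ whenever
$|f|\le1$. With $f=1$ we find that, with probability tending to one,
$k/2\le T_{(k)}\le2k$ for all $k\in[l,u]$. With $f=s-\pi_cs$ we have
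\[
 S_{k,\infty}(c)=\MM_f(T_{(k)})+T_{(k)}\,\mu_{T_{(k)}}f,
\]
and $|\mu_tf|\le C\Delta(t/N)$ for $t\le 2u$ by \eqref{gl}. So
$\max_k|S_{k,\infty}(c)|/k$ satisfies the stated bound. It remains to note that
\begin{equation}\label{Slope}
 \frac{d}{d\theta}\,\frac{S_{k,\infty}(\theta)}{k}=-V_\theta(0)
 \le-\sigma_0^2e^{-|\theta|}.
\end{equation}
\end{proof}

\subsubsection*{Proof of consistency and asymptotic normality}

Fix a small $h>0$. By Lemma~\ref{LemExp},
\[
 \pm S_{k,\tau}(c\pm h)/k\le-hI(c\pm h,\tau)+Ch^2+o_P(1).
\]
By Lemma~\ref{LemScores}(e) the right side is negative with probability tending
to one. Then $S_{k,\tau}$ has its zero in $(c-h,c+h)$. The consistency of
$\hat c^{\,*}$ follows from Lemma~\ref{LemML}, since for large $N$ the three
values of $k$ in \eqref{Adapt} lie between $(\log N)/(2\lambda)$ and $N/\log N$.

Now assume \eqref{NoBias}, and write $I=I(c,\tau)$, $J=J(c,\tau)$. For fixed $x$
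take $h=x\sqrt{I/k}\,/(I+J)$. In Lemma~\ref{LemExp} both $B$ and $R$ are
$o_P(\sqrt k)$, and $W/\sqrt{kI}$ is asymptotically standard normal by
Lindeberg's theorem. Therefore
\[
 P\{\hat c_{k,\tau}\le c+h\}=P\{S_{k,\tau}(c+h)\le0\}+o(1)\to\Phi(x).
\]
This proves Theorem~\ref{ThmNormal}.\qed

\subsubsection*{Proof of the minimax upper bound}

Assume Condition II, and again write $I=I(c,\tau)$, $J=J(c,\tau)$. Let $k$ be
intermediate, $\delta=(1+\tau)A(k/N)$ and $0<h=o(k^{-1/4})$. For later use we
apply Lemma~\ref{LemExp} to $S_{k,\tau'}$, where $\tau'-\tau\to0$, at
$\theta=c\pm h$. By \eqref{Bias}, \eqref{Unif} and summation by parts, with
probability tending to one,
\begin{align*}
 |B|&\le kA(k/N)\Bigl[\sum_{r=1}^k\Bigl(\frac rk\Bigr)^{1+\tau'}
 \{y_\theta(d_r)-y_\theta(d_{r+1})\}+o(1)\Bigr]\\
 &=kA(k/N)\Bigl[\int_0^1(1+\tau')\,t^{\tau'}y_\theta(t^{\tau'})\,dt+o(1)\Bigr]
 =k\delta\,\{J+o(1)\}.
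\end{align*}
Hence, with probability tending to one,
\begin{equation}\label{Key}
 \pm S_{k,\tau'}(c\pm h)\le\sqrt{kI}\,Z_\pm
 -k\{hI+(h-\delta)J+o(h+\delta)\}+o(\sqrt k),
\end{equation}
where each of $Z_\pm$ is asymptotically standard normal.

In the situation of Theorem~\ref{ThmMinimax} take $\tau'=\tau$ and $h=\delta$.
The term in $J$ vanishes, and
\[
 P\{\pm S_{k,\tau}(c\pm\delta)>0\}\le\Phi\bigl(-\delta\sqrt{kI}\bigr)+o(1).
\]
Since $S_{k,\tau}$ is decreasing and has a zero with probability tending to one,
this proves part 1 of Theorem~\ref{ThmMinimax}.\qed

\subsubsection*{Proof of the adaptive upper bound}

Recall from \eqref{Kappa} that $\delta^*$ has exact order $\lambda/\sqrt\kappa$.
Each of the following steps holds with probability tending to one.

\medskip\noindent\emph{Step 1: $k_{\hat\jmath}$ is not too small.} Choose a grid
point $k_{j'}\sim\kappa/\sqrt\lambda$. We show that $c\in\Theta_{j'}$, so that
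$k_{\hat\jmath}\ge k_{j'}$ and $\Theta_{\hat\jmath}\neq\emptyset$.

Apply Lemma~\ref{LemExp} with $h=0$ to every grid point $k\le k_{j'}$ and every
$\tau'\in\mathcal T$. The exceptional events have total probability at most
\[
 C\lambda^2\sum_{j\ge j_0}k_j^{-1/6}\le C\lambda^3(\log N)^{-1/6}\to0 .
\]
The estimates that follow are uniform in $(k,\tau')$. Write $v=v_{k,\tau'}(c)$.
We have $\tau'\ge1/\lambda$ and $k\ge\log N=e^{\lambda^2/2}$. So \eqref{vI} and
Lemma~\ref{LemScores}(e) give $v\ge ke^{-C\lambda}\ge k^{11/12}$ for large $N$.
In particular $R=o(\sqrt v)$.

By \eqref{Unif}, $\bar\Delta\le A(2k_{j'}/N)=o(\delta^*)$, and therefore
$\bar\Delta\sqrt k=o(\lambda^{3/4})$. From \eqref{Bias}, $y_c\le\sqrt{V_c}$ and
the Cauchy--Schwarz inequality,
\[
 |B|\le C\bar\Delta\Bigl(\sum_{r=1}^ky_c(d_r)+k^{2/3}\Bigr)
 \le C\bar\Delta\sqrt{kv}=o(\lambda^{3/4})\sqrt v .
\]
Put $x=\lambda+\frac12\lambda^{3/4}$. Then
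$\operatorname{Var}W=v\{1+o(\lambda^{-2})\}$ and $x/\sqrt v=o(\lambda^{-2})$.
Bernstein's inequality gives
\[
 P\{|W|>x\sqrt v\}\le2\exp\Bigl\{-\frac{x^2}{2+o(\lambda^{-2})}\Bigr\}
 \le\frac{C\exp(-\lambda^{7/4}/2)}{\log N}.
\]
There are at most $C\lambda^3\log N$ pairs $(k,\tau')$, so a union bound
completes the step.

\medskip\noindent\emph{Step 2: the points of $\Theta_{\hat\jmath}$ are close to
the likelihood estimators.} By Lemma~\ref{LemML}, $\hat c_k-c=o_P(1)$ uniformly
over the grid. Let $\theta\in\Theta_{\hat\jmath}$ and let $k\le k_{\hat\jmath}$
be a grid point. Since $\infty\in\mathcal T$, we have
$|S_{k,\infty}(\theta)|/k\le2\lambda/\sqrt k$, and this bound tends to zero
uniformly. By \eqref{Slope},
\begin{equation}\label{Close}
 |\hat c_k-\theta|\le C\lambda/\sqrt k .
\end{equation}
In particular $\sup_{\theta\in\Theta_{\hat\jmath}}|\theta-c|=o_P(1)$.

\medskip\noindent\emph{Step 3: if $k_{\hat\jmath}\ge2\kappa$, then
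$|\theta-c|\le(1+\eps)\delta^*$ for all $\theta\in\Theta_{\hat\jmath}$.} Choose a
non-random grid point $k\sim\kappa$, and $\tau'\in\mathcal T$ with
$\tau'-\tau\to0$. Use \eqref{Key} with $h=(1+\eps)\delta^*$. Here
$\delta\sim\delta^*$, $J\ge0$ and $k\delta^*I\sim\lambda\sqrt{kI}$. Since
$\lambda\to\infty$,
\[
 \pm S_{k,\tau'}(c\pm h)\le-\{1+\eps+o_P(1)\}\,\lambda\sqrt{kI}.
\]
On the other hand, if $k_{\hat\jmath}\ge2\kappa$ then Step 2, \eqref{vI} and
Lemma~\ref{LemScores}(d) give
\[
 \sup_{\theta\in\Theta_{\hat\jmath}}|S_{k,\tau'}(\theta)|
 \le\{1+o_P(1)\}\,\lambda\sqrt{kI}.
\]
As $S_{k,\tau'}$ is decreasing, $\Theta_{\hat\jmath}\subset[c-h,c+h]$.

\medskip\noindent\emph{Step 4: the median.} The three values of $k$ in
\eqref{Adapt} have successive ratios asymptotic to $\lambda^{1/2}$. By Step 1 all
of them exceed $\frac12\kappa\lambda^{-3/2}$. At most one lies in
$(\kappa\lambda^{-1/5},\kappa\lambda^{1/5})$, since the endpoints of this
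interval have ratio $\lambda^{2/5}$. Let $k$ be one of the others.

If $k\le\kappa\lambda^{-1/5}$, then Lemma~\ref{LemML} and \eqref{Unif} give
\[
 |\hat c_k-c|\le CA(2\kappa\lambda^{-1/5}/N)+O_P(\lambda^{3/4}/\sqrt\kappa)
 =o_P(\delta^*).
\]
If $k\ge\kappa\lambda^{1/5}$, then $k$ is a grid point and
$k_{\hat\jmath}\ge2\kappa$. Step 3 and \eqref{Close} give
\[
 |\hat c_k-c|\le(1+\eps)\delta^*+C\lambda^{9/10}/\sqrt\kappa
 =\{1+\eps+o(1)\}\,\delta^* .
\]
Thus at least two of the three estimators are within $(1+2\eps)\delta^*$ of $c$,
and so is their median. Since $\eps$ is arbitrary, part 1 of
Theorem~\ref{ThmAdapt} follows.\qed

\subsubsection*{Proof of the lower bounds}

The least favourable laws are obtained by tilting with the scores \eqref{Phi}.

\begin{lem}\label{LemLF}
Fix $c_0\in(-M,M)$ and a continuous distribution function $H$. There are laws
$P_0=P_{0,N}$ with the following property. Let $0<\eta<1$ be fixed, let $A$ be an
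envelope of index $\tau$, and let $k$ be an intermediate sequence of real
numbers. Put $\delta=(1+\tau)A(k/N)$, $I=I(c_0,\tau)$ and $h=\pm(1-\eta)\delta$.
For large $N$ there is $P_h\in\FF_N(A)$, with trend $c_0+h$ and pooled
distribution $H$, such that
\[
 \frac{dP_h}{dP_0}=\prod_{i=1}^N\{1+\zeta_i(X_i)\},\qquad E_0\zeta_i=0,\qquad
 |\zeta_i|\le C\delta,\qquad
 \sum_iE_0\zeta_i^2\le(1-\eta)\,k\delta^2I .
\]
The same holds if $A=A_{L,\tau}$ with $(L,\tau)$ varying in a compact set.
\end{lem}

\begin{proof}
We specify the densities of the $T_i$ on $(0,N)$ and put
$X_i=H^{\leftarrow}(1-T_i/N)$. Let $w_i=\pi_{c_0}\{i\}\le e^{M}/N$, and let
\[
 d(t)=\begin{cases}0,&t\le\eta Ik,\\ \min\{1,(t/k)^\tau\},&t>\eta Ik,\end{cases}
 \qquad
 g_i(t)=\frac{\exp\{h\phi_{c_0,d(t)}(s_i)\}}
 {\pi_{c_0}\exp\{h\phi_{c_0,d(t)}\}} .
\]
Under $P_h$ the variable $T_i$ has density $w_ig_i(t)$ on $(0,p_0N]$, and its
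remaining mass is spread uniformly over $(p_0N,N)$. This mass is positive for
large $N$, because $p_0Nw_i\le\frac12$. The law $P_0$ is the case $h=0$, and does
not depend on $A$, $k$ or $\eta$. The $N$ densities add up to one. So the pooled
distribution is $H$, and the $T_i$ agree with those of Section~\ref{SecResults}.

Put $c=c_0+h$. Up to a factor that does not depend on $i$, for $t\le p_0N$ the
quantity $e^{-cs_i}G_i(t)$ equals
\[
 \int_0^t\frac{\exp\bigl[-h\{s_i-\phi_{c_0,d(u)}(s_i)\}\bigr]}
 {\pi_{c_0}\exp\{h\phi_{c_0,d(u)}\}}\,du .
\]
The numbers $s_i-\phi_{c_0,d(u)}(s_i)$ lie in a subinterval of $[0,1]$ of length
$d(u)$. So the integrands are $1+O(h)$, and any two of them differ by at most
$|h|d(u)\{1+O(h)\}$. Hence $\Delta(t/N)=0$ for $t\le\eta Ik$. For larger $t$,
\[
 \Delta(t/N)\le\{1+O(h)\}\frac{|h|}{t}\int_0^td(u)\,du
 \le\{1-\eta+o(1)\}\,A(k/N)\min\{1+\tau,(t/k)^\tau\}.
\]
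For large $N$ the right side is at most $A(t/N)$. This follows from \eqref{Unif}
when $\eta I\le t/k\le(1+\tau)^{1/\tau}$, the upper limit being less than $3$,
and from the monotonicity of $A$ beyond that point. Thus $P_h\in\FF_N(A)$.

As a function of $T_i=t$, the variable $\zeta_i$ equals
$h\phi_{c_0,d(t)}(s_i)+O(h^2)$ on $(0,k]$. It vanishes on $(k,p_0N]$ and is
$O(hk/N)$ on the rest. Therefore
\[
 \sum_iE_0\zeta_i^2=h^2\int_0^kV_{c_0}(d(t))\,dt+o(kh^2)
 \le kh^2I\,\{1+\eta+o(1)\}.
\]
Since $(1-\eta)^2(1+\eta)<1-\eta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMinimax}, part 2]
Passing to subsequences, we may assume that $z(c_0)\to z$. Take $\eps>0$ small,
and then $\eta$ such that $1<(1-\eta)(1+\eps)^\tau<2$. Lemma~\ref{LemLF}, with
$(1+\eps)k$ in place of $k$, gives laws $P_\pm$ with trends $c_0\pm h$, where
$\delta<h<2\delta$ for large $N$. We have $dP_+/dP_-=\prod_i(1+\chi_i)$, with
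$\chi_i=(\zeta_i^+-\zeta_i^-)/(1+\zeta_i^-)$. Under $P_-$ the $\chi_i$ are
independent, centred and uniformly $o(1)$. By Minkowski's inequality, along a
further subsequence,
\[
 \sum_iE_-\chi_i^2\to4\beta^2\qquad\text{with}\qquad
 0\le\beta\le(1+\eps)^{\tau+1/2}z .
\]
A Taylor expansion and Lindeberg's theorem show that $\log(dP_+/dP_-)$ converges
under $P_-$ to $\mathcal N(-2\beta^2,4\beta^2)$. Consequently
\[
 P_-\{\tilde c>c_0\}+P_+\{\tilde c\le c_0\}
 \ge E_-\min\Bigl(1,\frac{dP_+}{dP_-}\Bigr)\to2\Phi(-\beta).
\]
Since $h>\delta$, the two terms on the left are at most
$\mathcal R(\tilde c,\delta,P_-)$ and $\mathcal R(\tilde c,\delta,P_+)$
respectively. Let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAdapt}, part 2]
Take $\eta=\eps/2$. For $\tau\in[\tau_1,\tau_2]$ apply Lemma~\ref{LemLF} with
$A=A_{L,\tau}$ and $k=\kappa$, where $\kappa$ is given by \eqref{Kappa} at $c_0$.
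We obtain a law $Q_\tau$ with trend $c_\tau=c_0+(1-\eta)\delta_\tau$ and
$\sum_iE_0\zeta_i^2\le(1-\eta)\lambda^2$. Put
\[
 \Omega_\tau=\{|\tilde c-c_\tau|\le(1-\eps)\delta_\tau\}
 \subset\{\eta\delta_\tau\le\tilde c-c_0\le2\delta_\tau\}.
\]
By \eqref{Explicit}, uniformly on $[\tau_1,\tau_2]$,
\[
 \log\delta_\tau=-\frac{\tau}{2\tau+1}\log\frac{N}{\lambda^2}+O(1).
\]
So for each outcome, the set of $\tau$ for which $\Omega_\tau$ occurs has measure
at most $C/\log N$. By Fubini's theorem,
$\int_{\tau_1}^{\tau_2}P_0(\Omega_\tau)\,d\tau\le C/\log N$. The set
\[
 D_N=\{\tau\in[\tau_1,\tau_2]:\ P_0(\Omega_\tau)>(\log N)^{-1+\eta/4}\}
\]
therefore has measure at most $C(\log N)^{-\eta/4}$.

Let $\Lambda_\tau=dQ_\tau/dP_0$. Under $Q_\tau$ the variable $\log\Lambda_\tau$
has variance $O(\lambda^2)$ and mean
\[
 \sum_iE_0(1+\zeta_i)\log(1+\zeta_i)\le\tfrac12\{1-\eta+o(1)\}\lambda^2 .
\]
Since $e^{\lambda^2/2}=\log N$, Chebyshev's inequality gives
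$Q_\tau\{\Lambda_\tau>(\log N)^{1-\eta/2}\}\le C\lambda^{-2}$. Hence, for
$\tau\notin D_N$,
\[
 Q_\tau(\Omega_\tau)\le C\lambda^{-2}+(\log N)^{1-\eta/2}P_0(\Omega_\tau)
 \le C\lambda^{-2}+(\log N)^{-\eta/4}\to0 .\qedhere
\]
\end{proof}

\appendix
\section{Proofs concerning the conditions of HKN}\label{AppRel}

We prove Corollary~\ref{CorHKN}. Here distributions are indexed by time, and we
write $P_s(p)=G_i(Np)$ when $s_i=s$. Neither $P_s$ nor $\Delta$ depends on $n$.

Let $x=H^{\leftarrow}(1-p)$. Then $P_s(p)$ is a convex combination of $1-F_s(x)$
and $1-F_s(x-)$, with weights that do not depend on $s$. If $F_0$ has no atom at
$x^*$, then by \eqref{Trend} every $F_s$ has endpoint $x^*$ and no atom there. So
$x<x^*$, and $x\uparrow x^*$ as $p\downarrow0$. It follows that
$P_s(p)/P_0(p)\to e^{cs}$, which is Condition I.

Let $U_s=(1/(1-F_s))^{\leftarrow}$. Conditions A and B of HKN both have the
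following form. For all $u>0$ and every design point $s$, as $t\to\infty$,
\begin{align}
 \frac{U_0(tu)-U_0(t)}{a_0(t)}
 &=\frac{u^\gamma-1}{\gamma}+\alpha(t)\{\Psi(u)+o(1)\},\label{SO1}\\
 \frac{U_s(t)-U_0(t)}{a_0(t)}
 &=\frac{e^{c\gamma s}-1}{\gamma}+\alpha(t)\{\Psi(e^{cs})+o(1)\}.\label{SO2}
\end{align}
Here $a_0>0$, and $\alpha$ has constant sign and tends to zero. For some
$\rho\le0$, Condition B has
$\Psi(u)=\int_1^uw^{\gamma-1}(w^\rho-1)/\rho\,dw$. Condition A has $\gamma>0$,
$a_0=\gamma U_0$ and $\Psi(u)=u^\gamma(u^\rho-1)/(\gamma\rho)$. We use the
standard facts that \eqref{SO1} holds locally uniformly in $u$, and that $a_0$
and $|\alpha|$ are regularly varying, the latter with index $\rho$ (de Haan and
Ferreira, 2006, Section~2.3 and Appendix~B.3).

Subtracting \eqref{SO1} at $u=e^{cs}$ from \eqref{SO2} gives
$U_s(t)-U_0(te^{cs})=o(a_0(t)\alpha(t))$. Fix $\eps>0$ and put
$\omega=\eps|\alpha(t)|$. Since $\Psi(1)=0$, local uniformity gives
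\[
 U_0(t(1+j\omega))-U_0(t)=\{j+o(1)\}\,\omega\,a_0(t)
\]
for each fixed $j$. Hence, for large $t$,
\[
 U_s\bigl(te^{-cs}(1-2\omega)\bigr)<U_0(t),\qquad
 U_0\bigl(t(1+\omega)\bigr)<U_s\bigl(te^{-cs}(1+2\omega)\bigr).
\]
Take $t=1/P_0(p)$. Then $1-F_0(x)\le1/t\le1-F_0(x-)$, so
$U_0(t)\le x\le U_0(t(1+\omega))$. The two inequalities above now yield
\[
 \frac{e^{cs}}{t(1+2\omega)}\le1-F_s(x)\le P_s(p)\le1-F_s(x-)
 \le\frac{e^{cs}}{t(1-2\omega)} .
\]
Since $\eps$ is arbitrary and $tp$ has a positive finite limit,
$\Delta(p)=o(|\alpha(1/p)|)$.

The function $p\,|\alpha(1/p)|$ is regularly varying at zero with positive index.
So for $k=lk_n$, with $l$ a fixed integer,
\[
 \sup_{0<t\le2k}t\Delta(t/N)=o\bigl(k\,|\alpha(n/k_n)|\bigr)=o(\sqrt k).
\]
By a diagonal argument this remains true, together with $k/N\to0$, when
$l=l_n\to\infty$ slowly enough. Theorem~\ref{ThmNormal} gives the rest.\qed

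\section{Related approaches}\label{AppLit}

\textbf{1. Trends in the tail.} Einmahl et al.\ (2016) replaced $e^{cs}$ by an
arbitrary function, the scedasis, and estimated it from the exceedances of a
pooled threshold. We use the same pooling. Mefleh et al.\ (2020) treated
parametric scedasis functions, including the log-linear one, and Chen and Zhou
(2026) treated many covariates. It is known from this literature that estimating
the scedasis needs no domain of attraction condition. Spatial dependence, serial
dependence and censoring are covered by Einmahl et al.\ (2022), B\"ucher and
Jennessen (2024), and Bladt and Henningsen (2026), respectively. Our results
assume independent, uncensored observations.

\medskip\noindent\textbf{2. Minimax bounds.} For the extreme value index, Hall
and Welsh (1984) found the optimal rate and Drees (2001) studied the constants.
The risk $\mathcal R$, and the use of a monotone estimating equation to match a
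two-point testing bound, go back to Huber (1968). Soft-thresholded weights appear
in the work of Sacks and Ylvisaker (1978) on approximately linear models. Their
duality with least favourable perturbations is developed for Gaussian models by
Donoho (1994). The scores \eqref{Phi} carry these ideas over to the present
model, where centring them at every rank eliminates the unknown common tail.

\medskip\noindent\textbf{3. Adaptation.} The rule defining $\hat\jmath$ follows
Lepski (1990), in the intersection form of Goldenshluger and Nemirovski (1997).
Rules of this type for the extreme value index are given by Drees and Kaufmann
(1998), Carpentier and Kim (2015), Boucheron and Thomas (2015) and Lederer et
al.\ (2025). Obtaining $\log\log N$ from about $\log N$ separated alternatives,
as we do in the lower bound, follows Carpentier and Kim. For pointwise estimation
in white noise under moment losses the penalty is logarithmic, and exact
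constants are due to Lepski and Spokoiny (1997) and Tsybakov (1998). For testing
a regression function at a point, Armstrong (2015) conjectured a sharp
$\log\log$ threshold and suggested maximizing optimally weighted statistics over
the smoothness index. The grid $\mathcal T$ plays that role here. We do not know
of an earlier use of the median in \eqref{Adapt} to preserve the sharp constant.

\section{An auxiliary result}\label{AppAux}

The following maximal inequality is standard.

\begin{lem}\label{LemMax}
For $0\le u\le u'\le N$,
\[
 E\sup_{u\le t\le u'}|\MM_f(t)-\MM_f(u)|^2\le16\,\|f\|_\infty^2\,(u'-u).
\]
\end{lem}

\begin{proof}
Let $e_1,\dots,e_N$ be independent random signs. By symmetrization the left side
is at most
\[
 4E\sup_{u\le t\le u'}\Bigl|\sum_ie_if(s_i)\one\{u<T_i\le t\}\Bigr|^2 .
\]
Given the $T_i$, the supremum runs over the partial sums of independent centred
variables. Doob's inequality therefore bounds the display by
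$16\sum_if(s_i)^2\{G_i(u')-G_i(u)\}$. Now use \eqref{SumG}.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Armstrong, T. (2015). Adaptive testing on a regression function at a point.
\emph{Ann. Statist.} 43, 2086--2101.
\item Bladt, M. and Henningsen, T. (2026). Censored heteroscedastic extremes.
arXiv:2608.09736.
\item Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration
and adaptivity. \emph{Electron. J. Stat.} 9, 2751--2792.
\item B\"ucher, A. and Jennessen, T. (2024). Statistics for heteroscedastic time
series extremes. \emph{Bernoulli} 30, 46--71.
\item Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal
estimation of the tail coefficient. \emph{Statist. Sinica} 25, 1133--1144.
\item Chen, L. and Zhou, C. (2026). Generalized linear models for extremes:
estimation and inference in high dimensions. arXiv:2608.16137.
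\item Donoho, D. L. (1994). Statistical estimation and optimal recovery.
\emph{Ann. Statist.} 22, 238--270.
\item Drees, H. (2001). Minimax risk bounds in extreme value theory.
\emph{Ann. Statist.} 29, 266--294.
\item Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in
univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75,
149--172.
\item Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of
heteroscedastic extremes. \emph{J. R. Stat. Soc. B} 78, 31--51.
\item Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C.
(2022). Spatial dependence and space-time trend in extreme events.
\emph{Ann. Statist.} 50, 30--52.
\item Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive
estimation of nonparametric regression. \emph{Math. Methods Statist.} 6,
135--170.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An
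Introduction.} Springer.
\item de Haan, L., Klein Tank, A. and Neves, C. (2015). On tail trend detection:
modeling relative risk. \emph{Extremes} 18, 141--178. arXiv:1106.4149.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for
estimates of parameters of regular variation. \emph{Ann. Statist.} 12,
1079--1084.
\item Huber, P. J. (1968). Robust confidence limits. \emph{Z. Wahrsch. Verw.
Gebiete} 10, 269--278.
\item Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index
estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.
\item Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white
noise. \emph{Theory Probab. Appl.} 35, 454--466.
\item Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive
methods in nonparametric estimation. \emph{Ann. Statist.} 25, 2512--2546.
\item Mefleh, A., Biard, R., Dombry, C. and Khraibani, Z. (2020). Trend detection
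for heteroscedastic extremes. \emph{Extremes} 23, 85--115.
\item Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately
linear models. \emph{Ann. Statist.} 6, 1122--1137.
\item Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of
functions on the Sobolev classes. \emph{Ann. Statist.} 26, 2420--2469.
\end{list}

\end{document}
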